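\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amscd,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\epf}{\hfill$\Box$\vskip 2ex}
\newcommand{\bmat}{\left[\begin{matrix}}
\newcommand{\emat}{\end{matrix}\right]}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\tp}{^{\top}}
\newcommand{\mtp}{^{-\top}}
\newcommand{\hc}{^{\mathsf H}}
\newcommand{\inv}{^{-1}}
\newcommand{\pinv}{^{\dagger}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\DeclareMathOperator{\rank}{rank}
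\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the interaction of pole and zero flipping in linear stochastic models: arbitrary minimal spectral factors and sharp bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zeros and the poles of a minimal spectral factor can be moved by means of the solutions $P$ and $Q$ of two algebraic Riccati equations. Ferrante and Picci showed how to combine the two operations for square, regular factors with unmixed poles and zeros. We replace the equations by a linear matrix inequality and a rank condition, and solve the problem for every real rational discrete-time spectral density and every minimal reference factor. The matrix $I+PQ$ is always invertible, pole flipping turns $P$ into $(I+PQ)^{-1}P$, and the pairs $(P,Q)$ parametrize all minimal spectral factors, nonsquare and improper ones included. For densities without poles on the unit circle we also obtain sharp bounds on the eigenvalues of $I+PQ$ in terms of the canonical correlations of the process.
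\end{abstract}

\section{Introduction}

A stationary $m$-dimensional signal $y$ with rational spectral density $\Phi$ can be generated from a normalized $p$-dimensional white noise $w$ by a model
\begin{equation}\label{model}
\left\{\begin{array}{l}
x(t+1)=Ax(t)+Bw(t)\\
y(t)=Cx(t)+Dw(t)
\end{array}\right.
\end{equation}
whose transfer function $W$ satisfies $\Phi(z)=W(z)W(z\inv)\tp$. Even when the dimension $n$ of the state is minimal, two essential choices remain \cite{LP}. The zeros of $W$ select the state space, and its poles select the causality structure.

Suppose that $p=m$ and that $D$ and $\Gamma:=A-BD\inv C$ are nonsingular. Zeros and poles are then flipped to reciprocal positions by means of the symmetric solutions of, respectively,
\begin{align}
P&=\Gamma P\Gamma\tp-\Gamma PC\tp(DD\tp+CPC\tp)\inv CP\Gamma\tp,\label{AREP}\\
Q&=A\tp QA-A\tp QB(I+B\tp QB)\inv B\tp QA.\label{AREQ}
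\end{align}
Flipping poles changes the coefficients of \eqref{AREP}. The main theorem of Ferrante and Picci \cite{FP} says that, if $A$ and $\Gamma$ are unmixed (have no reciprocal pairs of eigenvalues), the solution of the new equation with the same kernel as $P$ is
\begin{equation}\label{old}
P_Q=[PP\pinv QPP\pinv+P\pinv]\pinv ,
\end{equation}
where $\pinv$ is the Moore--Penrose inverse. We strengthen this theorem in two ways.
\begin{enumerate}
\item We remove all hypotheses except minimality (Theorem \ref{main}). The factors may be mixed, nonregular, nonsquare or improper. The density may be rank deficient and may have zeros and poles on the unit circle. Once \eqref{AREP} is replaced by a linear matrix inequality and \eqref{AREQ} by a rank condition, the formula reads $P_Q=(I+PQ)\inv P$, and each minimal spectral factor comes from exactly one pair $(P,Q)$.
\item We determine how strongly the two operations can interact when $\Phi$ has no poles on the unit circle (Theorem \ref{bounds}). The eigenvalues of $I+PQ$, which need not be real, obey product inequalities involving only the canonical correlations between the past and the future of $y$. For every such $\Phi$ these bounds are attained.
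\end{enumerate}

The two dual Riccati equations were studied in continuous time by Picci and Pinzoni \cite{PP}. Related continuous-time parametrizations are in \cite{FMP,F94}. For square factors of a continuous-time density which is invertible at infinity, the invertibility of $I+PQ$ corresponds to Ran's theorem \cite{Ran} that the invariant Lagrangian subspaces describing poles and zeros are automatically complementary. Petersen and Ran \cite{PR1,PR2} parametrize the nonsquare factors of such densities. In \cite{PR1} the poles are selected first, and the zeros then come from a Riccati inequality. Here one inequality serves for all pole structures.

In discrete time, the most general parametrization we know of is that of Baggio and Ferrante \cite{BF}. It makes no assumption on $\Phi$, but it concerns factors with exactly $\rank\Phi$ columns, which are obtained from the outer factor through all-pass divisors. It does not relate the Riccati solutions attached to an arbitrary reference factor. Homogeneous Riccati equations with mixed spectrum are analysed one at a time in \cite{AF,FP17}, where it is shown that the kernel need not determine the solution. The effect of flipping on subspace angles is considered in \cite{Hum}.

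Several of our tools are borrowed. The rank condition on $Q$ is taken from \cite{FP17}, and stochastic balancing from \cite{DP}. The Cayley transform and the Hamiltonian realization of $\Phi$ are classical. Section \ref{sec:bounds} rests on viewing $I+PQ$ as a matrix cross ratio, a notion used by Siegel \cite{Siegel}.

\section{Background on spectral factorization and linear matrix inequalities}

We write $W^*(z):=W(z\inv)\tp$, $M\hc$ for the conjugate transpose of $M$, and $\deg$ for the McMillan degree. Throughout, $\Phi=\Phi^*$ is a nonconstant real rational $m\times m$ matrix which is positive semidefinite wherever it is finite on the unit circle.

A \emph{spectral factor} is a real rational matrix $W$, with any number of columns, such that $\Phi=WW^*$. One has $\deg\Phi\le2\deg W$, and equality is achieved by some factor \cite{BF16}. We put $\deg\Phi=2n$ and call $W$ \emph{minimal} if $\deg W=n$. Two factors are \emph{equivalent} if $[W\ \,0]=[W'\ \,0]U$ for a constant orthogonal $U$ and zero blocks of suitable, possibly null, width.

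Flipping a pole at the origin produces an improper factor, which has no realization \eqref{model}. We therefore regard a model as a linear relation among $x=x(t)$, $x_+=x(t+1)$, $w$ and $y$. Real subspaces and quadratic forms will be identified with their complex and Hermitian extensions.

\begin{defn}{\em
A \emph{model} of order $n$ is an $(n+p)$-dimensional subspace $\cG$ of vectors $(x,x_+,w,y)\in\Rbb^{n+n+p+m}$ on which $(x_+-zx,w)$ are linear coordinates for some, and hence for all but finitely many, $z\in\mathbb C$. Its transfer function is defined by $y=W(z)w$ when $x_+=zx$. If $W$ is a spectral factor of $\Phi$ and $2n=\deg\Phi$, we call $\cG$ a \emph{minimal model} of $\Phi$.}
\end{defn}

System \eqref{model} is a model. Moreover, every real rational $W$ of degree $n$ has a model of order $n$. Indeed, take a real $z_0$ which is not a pole and a minimal realization $(A_0,B_0,C_0,D_0)$ of the proper function $q\mapsto W(z_0+1/q)$. Then impose $x=A_0\eta+B_0w$ and $y=C_0\eta+D_0w$, with $\eta=x_+-z_0x$.

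The \emph{adjoint} $\cG^\circ$ is the space of all $(\lambda,\lambda_+,v,u)$ such that
\[
\lambda_+\tp x_+-\lambda\tp x+u\tp y=v\tp w\quad\text{on }\cG .
\]
It determines $\cG$. For real symmetric $P$ and $Q$ consider the quadratic forms
\begin{align*}
\mu_P&:=|v|^2+\lambda\tp P\lambda-\lambda_+\tp P\lambda_+&&\text{on }\cG^\circ,\\
\nu_Q&:=|w|^2+x_+\tp Qx_+-x\tp Qx&&\text{on }\cG,
\end{align*}
and define
\[
\cP(\cG):=\{P:\mu_P\ge0\},\quad \cQ(\cG):=\{Q:\rank\nu_Q=p\}.
\]
Both sets contain $0$, and $\cP(\cG)$ is convex. For the model \eqref{model}, the matrices of the two forms in the variables $(\lambda_+,u)$ and $(x,w)$ are
\begin{align*}
M(P)&=\bmat B\\D\emat\bmat B\\D\emat\tp+\bmat APA\tp-P&APC\tp\\CPA\tp&CPC\tp\emat,\\
N(Q)&=\bmat A\tp QA-Q&A\tp QB\\B\tp QA&I+B\tp QB\emat .
\end{align*}

Computations are easiest in Cayley coordinates. Choose $\zeta$ with $|\zeta|=1$ such that $(x_+-\zeta x,w)$ are coordinates on each of the models under consideration. Put
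\[
\xi:=(x_+-\zeta x)/\sqrt2,\qquad \dot\xi:=(x_++\zeta x)/\sqrt2,
\]
where the dot is only a label, and form $\alpha,\dot\alpha$ from $\lambda,\lambda_+$ in the same way. For any matrix $Y$,
\[
\lambda_+\hc Yx_+-\lambda\hc Yx=\alpha\hc Y\dot\xi+\dot\alpha\hc Y\xi .
\]
Hence there is a complex quadruple $(a,b,c,d)$ such that
\begin{equation}\label{cayley}
\begin{aligned}
\cG&:&\dot\xi&=a\xi+bw,& y&=c\xi+dw,\\
\cG^\circ&:&\dot\alpha&=-a\hc\alpha-c\hc u,& v&=b\hc\alpha+d\hc u,
\end{aligned}
\end{equation}
and $W(z)=d+c(sI-a)\inv b$ with $s=(z+\zeta)/(z-\zeta)$. A M\"obius change of variable preserves the degree, so the quadruple of a minimal model is reachable and observable.

In the variables $(\alpha,u)$ and $(\xi,w)$ the forms $\mu_P$ and $\nu_Q$ have matrices
\begin{align*}
\hat M(P)&=\bmat aP+Pa\hc+bb\hc&Pc\hc+bd\hc\\cP+db\hc&dd\hc\emat,\\
\hat N(Q)&=\bmat a\hc Q+Qa&Qb\\b\hc Q&I\emat .
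\end{align*}
Thus $Q\in\cQ(\cG)$ if and only if
\begin{equation}\label{ric}
a\hc Q+Qa=Qbb\hc Q,
\end{equation}
and in that case $\nu_Q=|w+b\hc Q\xi|^2\ge0$.

Connecting $\cG^\circ$ to $\cG$ by $w=v$ gives a real model with state $(x,\lambda)$, input $u$ and output $y$. We call it the \emph{cascade} of $\cG$. Its Cayley quadruple consists of $dd\hc=\Phi(\zeta)$ and
\[
\bA=\bmat a&bb\hc\\0&-a\hc\emat,\quad
\bB=\bmat bd\hc\\-c\hc\emat,\quad
\bC=\bmat c&db\hc\emat .
\]
Since $z\mapsto1/\bar z$ corresponds to $s\mapsto-\bar s$, its transfer function is $WW^*=\Phi$. Note that $\cP(\cG)$ and $\cQ(\cG)$ depend only on the cascade. Finally, let
\[
S_P:=\bmat I&-P\\0&I\emat,\ \ S^Q:=\bmat I&0\\Q&I\emat,\ \ J:=\bmat0&I\\-I&0\emat,
\]
\[
\cN_P:=\ker\bmat I&-P\emat,\qquad\cM_Q:=\ker\bmat Q&I\emat .
\]
A real matrix $S$ is \emph{symplectic} if $S\tp JS=J$. An $n$-dimensional subspace of $\Rbb^{2n}$ is \emph{Lagrangian} if the bilinear form with matrix $J$ vanishes on it.

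The next two propositions adapt familiar facts to this setting. The first defines the two flipping operations.

\begin{prop}\label{flip}{\em
Let $\cG$ be a minimal model of $\Phi$.
\begin{enumerate}
\item For $P\in\cP(\cG)$ write $\mu_P=|v_1|^2$, where $v_1$ is a real linear map with $\rank\mu_P$ components. Replacing $v$ by $v_1$ in $\cG^\circ$ gives the adjoint of a minimal model $\cG_P$ of $\Phi$. Its quadruple is $(a,b_P,c,d_P)$, where
\begin{equation}\label{bP}
\bmat b_P\\d_P\emat\bmat b_P\\d_P\emat\hc=\hat M(P).
\end{equation}
\item For $Q\in\cQ(\cG)$ write $\nu_Q=|w_1|^2$, where $w_1$ is a real linear map with $p$ components. Replacing $w$ by $w_1$ in $\cG$ gives a minimal model $\cG^Q$ of $\Phi$. Its quadruple is $(a_Q,bU,c_Q,dU)$, where $U$ is unitary and
\[
a_Q:=a-bb\hc Q,\qquad c_Q:=c-db\hc Q .
\]
\end{enumerate}
The cascades of $\cG_P$ and $\cG^Q$ arise from that of $\cG$ by the state transformations $S_P$ and $S^Q$, respectively.}
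\end{prop}

\pf
Write $v_1=b_P\hc\alpha+d_P\hc u$. This gives \eqref{bP} and, by \eqref{cayley}, the first quadruple. The identity $|w_1|=|w+b\hc Q\xi|$ gives $w+b\hc Q\xi=Uw_1$ with $U$ unitary, and hence the second quadruple.

Now compute $(S\bA S\inv,S\bB,\bC S\inv)$. For $S=S_P$, with \emph{any} symmetric $P$, the matrices $a,c$ are unchanged, while $bb\hc$ and $bd\hc$ are replaced by the corresponding blocks of $\hat M(P)$. For $S=S^Q$, the lower left block of $S\bA S\inv$ vanishes by \eqref{ric}, and the only change is that $a,c$ become $a_Q,c_Q$. The new cascades therefore have transfer function $\Phi$. The new models have order $n$, so they are minimal.
\epf

Zero flipping, $\cG\mapsto\cG_P$, keeps the pole structure $(c,a)$. Pole flipping, $\cG\mapsto\cG^Q$, keeps the relation among $x,x_+,y$, and so the zero dynamics. By definition $-P\in\cP(\cG_P)$ and $-Q\in\cQ(\cG^Q)$, and flipping by these matrices restores the original cascade.

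For the model \eqref{model}, if $Q\in\cQ(\cG)$ and $\Delta:=I+B\tp QB$ is nonsingular, then $\Delta>0$ and one may take $w_1=\Delta^{1/2}(w+\Delta\inv B\tp QAx)$. Then $\cG^Q$ has the form \eqref{model} with
\begin{equation}\label{AQ}
\begin{aligned}
A_Q&=A-B\Delta\inv B\tp QA,&B_Q&=B\Delta^{-1/2},\\
C_Q&=C-D\Delta\inv B\tp QA,&D_Q&=D\Delta^{-1/2}.
\end{aligned}
\end{equation}
Up to an orthogonal change of input, this is the pole-flipped model of \cite{FP}.

\begin{prop}\label{trans}{\em
Let $\cG$ and $\cG'$ be minimal models of $\Phi$.
\begin{enumerate}
\item A unique state transformation $S$ takes the cascade of $\cG$ to that of $\cG'$. It is real and symplectic. We call it the \emph{transition} from $\cG$ to $\cG'$.
\item The spectral factors of $\cG$ and $\cG'$ are equivalent if and only if $S$ is block diagonal.
\item The map $Q\mapsto\cM_Q$ is a bijection from $\cQ(\cG)$ onto the set of real $\bA$-invariant Lagrangian subspaces.
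\end{enumerate}}
\end{prop}

\pf
1) Both cascades realize $\Phi$ with $2n=\deg\Phi$ states. So there is a unique nonsingular complex $S$ with
\begin{equation}\label{sim}
\bA'=S\bA S\inv,\quad\bB'=S\bB,\quad\bC'=\bC S\inv .
\end{equation}
These equations say that applying $S$ to $(x,\lambda)$ and to $(x_+,\lambda_+)$ maps the first cascade onto the second. This property does not involve $\zeta$. Since the cascades are real subspaces, $\bar S$ has it too, so $S$ is real. Both triples satisfy $\bA=-J\bA\hc J\inv$ and $\bB=J\bC\hc$. Hence $JS\mtp J\inv$ also solves \eqref{sim} and equals $S$, which means that $S$ is symplectic.

2) Appending zero columns and changing the input orthogonally do not affect a cascade. So for equivalent factors we may assume $W=W'$. The two quadruples are then similar through some $T_1$, and $S=\diag(T_1,(T_1\hc)\inv)$.

Conversely, if $S=\diag(T_1,T_1\mtp)$, a change of basis in $\cG'$ makes $S=I$. The two models then share $a,c,bb\hc,bd\hc,dd\hc$, so that $W(z_1)W(z_2)\hc=W'(z_1)W'(z_2)\hc$. As $z$ ranges over the real points that are not poles, the rows of $W(z)$ and those of $W'(z)$ thus form two families of real vectors with equal inner products. After padding with zeros, an orthogonal matrix takes one family to the other.

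3) For symmetric $Q$, the subspace $\cM_Q$ is Lagrangian, and it is $\bA$-invariant exactly when \eqref{ric} holds. Let $\cM$ be any real invariant Lagrangian subspace, and let $\mathcal U:=\{\alpha:(0,\alpha)\in\cM\}$. For $\alpha\in\mathcal U$, the vector $(bb\hc\alpha,-a\hc\alpha)$ lies in $\cM$. Its $J$-product with $(0,\alpha)$ vanishes, so $b\hc\alpha=0$, and then $a\hc\alpha\in\mathcal U$. By reachability, $\mathcal U=\{0\}$. Thus $\cM=\cM_Q$ for a real $Q$, which is symmetric because $\cM$ is Lagrangian.
\epf

\section{Combining pole and zero flipping for arbitrary minimal factors}

Fix a minimal model $\cG$ of $\Phi$. For $P\in\cP(\cG)$ and $Q\in\cQ(\cG)$ put
\[
T:=I+PQ .
\]
Neither $P$ nor $Q$ need be semidefinite, and no extremal solution is at our disposal. We obtain the invertibility of $T$ from a degree count.

\begin{lem}\label{inv}{\em
The identity
\begin{equation}\label{key}
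Ta_QP+Pa_Q\hc T\tp+Tbb\hc T\tp=aP+Pa\hc+bb\hc
\end{equation}
holds, and $T$ has no eigenvalue in $(-\infty,0]$.}
\end{lem}

\pf
Equation \eqref{ric} reads $Qa_Q=-a\hc Q$, whence
\[
Ta_QP=aP-bb\hc QP-Pa\hc QP .
\]
Adding the conjugate transpose and using \eqref{ric} again, we get
\[
aP+Pa\hc-bb\hc QP-PQbb\hc-PQbb\hc QP .
\]
The last three terms sum to $bb\hc-Tbb\hc T\tp$. This proves \eqref{key}.

The right-hand side of \eqref{key} is $b_Pb_P\hc$. Let $T\tp\eta=0$. Multiplying \eqref{key} by $\eta\hc$ on the left and $\eta$ on the right gives $b_P\hc\eta=0$. Multiplying it by $\eta$ alone then gives $Ta_QP\eta=0$. Since $\eta=-QP\eta$, we have $a\hc\eta=Qa_QP\eta$, and so
\[
T\tp a\hc\eta=QTa_QP\eta=0 .
\]
Thus $\ker T\tp$ is $a\hc$-invariant and contained in $\ker b_P\hc$. The reachable subspace of $(a,b_P)$ therefore has dimension at most $\rank T$. But the transfer function of $\cG_P$ is a spectral factor, so its degree is at least $n$. Hence $T$ is nonsingular.

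Finally, $tP\in\cP(\cG)$ for $0\le t\le1$. So $I+tPQ$ is nonsingular for these $t$, and $PQ$ has no eigenvalue in $(-\infty,-1]$.
\epf

We may therefore define the symmetric matrices
\begin{equation}\label{new}
P_Q:=(I+PQ)\inv P,\qquad Q_P:=Q(I+PQ)\inv .
\end{equation}
Let $\hat M^Q$ denote the function $\hat M$ of the model $\cG^Q$.

\begin{lem}\label{cong}{\em
One has
\[
\bmat T&0\\0&I\emat\hat M^Q(P_Q)\bmat T\tp&0\\0&I\emat=\hat M(P).
\]}
\end{lem}

\pf
Since $TP_Q=P=P_QT\tp$, the upper left blocks agree by \eqref{key}. For the upper right blocks,
\begin{align*}
T(P_Qc_Q\hc+bd\hc)&=P(c\hc-Qbd\hc)+(I+PQ)bd\hc\\
&=Pc\hc+bd\hc .
\end{align*}
Both lower right blocks equal $dd\hc$.
\epf

The first of our two theorems follows.

\begin{thm}\label{main}{\em
Let $\cG$ be any minimal model of a real rational spectral density $\Phi$. Then $I+PQ$ is invertible for all $P\in\cP(\cG)$ and $Q\in\cQ(\cG)$, and the matrices \eqref{new} have the following properties.
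\begin{enumerate}
\item For each $Q$, the map $P\mapsto P_Q$ is a bijection from $\cP(\cG)$ onto $\cP(\cG^Q)$. It preserves the kernel of $P$, the rank of $\mu_P$, and the inertia of every difference $P'-P$. In particular, it is an order isomorphism.
\item For each $P$, the map $Q\mapsto Q_P$ is a bijection from $\cQ(\cG)$ onto $\cQ(\cG_P)$. The two paths in
\[
\begin{CD}
\cG@>{P}>>\cG_P\\
@V{Q}VV @VV{Q_P}V\\
\cG^Q@>>{P_Q}>W_{P,Q}
\end{CD}
\]
lead, up to equivalence, to the same spectral factor $W_{P,Q}$.
\item The map $(P,Q)\mapsto W_{P,Q}$ is a bijection from $\cP(\cG)\times\cQ(\cG)$ onto the set of equivalence classes of all minimal spectral factors of $\Phi$.
\end{enumerate}}
\end{thm}

\pf
Invertibility is part of Lemma \ref{inv}.

1) By Lemma \ref{cong}, $P_Q\in\cP(\cG^Q)$ and the rank of the form is preserved. Clearly $\ker P_Q=\ker P$. The same lemmas, applied to $\cG^Q$ and $-Q$, show that $P'\mapsto(I-P'Q)\inv P'$ maps $\cP(\cG^Q)$ into $\cP(\cG)$. The two maps are inverse to each other, by the identity $I-P_QQ=T\inv$ and its analogue for $-Q$.

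For $P,P'\in\cP(\cG)$ and $0\le t\le1$, put $P_t:=P+t(P'-P)\in\cP(\cG)$ and
\[
H_t:=(I+P_tQ)\inv(P'-P)T\mtp .
\]
Then $tH_t=(P_t)_Q-P_Q$. So $H_t$ is a continuous family of symmetric matrices of constant rank, and its inertia is constant. It remains to note that $H_0$ is congruent to $P'-P$ and $H_1=P'_Q-P_Q$.

2) We have $S_P\cM_Q=\{(Tx,-Qx):x\in\Rbb^n\}=\cM_{Q_P}$. This subspace is invariant under $S_P\bA S_P\inv$, so $Q_P\in\cQ(\cG_P)$ by Proposition \ref{trans}. The inverse map is obtained in the same way from $\cG_P$ and $-P$. The transitions along the two paths are
\begin{equation}\label{paths}
\begin{aligned}
S_{P_Q}S^Q&=\bmat T\inv&0\\0&I\emat\bmat I&-P\\Q&I\emat,\\
S^{Q_P}S_P&=\bmat I&0\\0&T\mtp\emat\bmat I&-P\\Q&I\emat .
\end{aligned}
\end{equation}
They differ by a block diagonal left factor, so the two spectral factors are equivalent.

3) By \eqref{paths} and Proposition \ref{trans}, the transition from $\cG$ to any minimal model of a factor equivalent to $W_{P,Q}$ has block rows with kernels $\cN_P$ and $\cM_Q$. These determine $P$ and $Q$, which proves injectivity.

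Now let $\cG'$ be a model of order $n$ of an arbitrary minimal spectral factor, and let $S$ be the transition from $\cG$ to $\cG'$. The subspace $\cM_0$ is $\bA'$-invariant. Hence $S\inv\cM_0$ is real, Lagrangian and $\bA$-invariant, and so equals $\cM_Q$ for some $Q\in\cQ(\cG)$.

The transition $S(S^Q)\inv$ from $\cG^Q$ to $\cG'$ is symplectic and maps $\cM_0$ onto itself. It therefore has the form $\diag(T_1,T_1\mtp)S_{P'}$ with $P'$ real symmetric, and a change of basis in $\cG'$ makes $T_1=I$. By the computation in the proof of Proposition \ref{flip},
\[
\hat M^Q(P')=\bmat b'\\d'\emat\bmat b'\\d'\emat\hc\ge0 .
\]
Thus $P'\in\cP(\cG^Q)$, and by 1) $P'=P_Q$ for some $P\in\cP(\cG)$. The transition from $(\cG^Q)_{P_Q}$ to $\cG'$ is the identity, so the given factor is equivalent to $W_{P,Q}$.
\epf

We next recover \eqref{old}, without the unmixing hypothesis.

\begin{cor}{\em
Let \eqref{model} be a minimal model with $p=m$ and with $D$ and $\Gamma$ nonsingular. Let $Q$ be a symmetric solution of \eqref{AREQ}. Then $P\mapsto(I+PQ)\inv P$ is a kernel-preserving bijection from the symmetric solutions of \eqref{AREP} onto those of the same equation with $C_Q,D_Q$ in place of $C,D$. This map is also given by \eqref{old}.}
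\end{cor}

\pf
Equation \eqref{AREQ} says that the Schur complement of $\Delta$ in $N(Q)$ vanishes, so $Q\in\cQ(\cG)$. We claim that the solutions of \eqref{AREP} are exactly the $P\in\cP(\cG)$ with $\rank\mu_P=m$. Congruence by $\left[\begin{smallmatrix}I&-BD\inv\\0&I\end{smallmatrix}\right]$ turns $M(P)$ into
\[
\bmat\Gamma P\Gamma\tp-P&\Gamma PC\tp\\CP\Gamma\tp&DD\tp+CPC\tp\emat .
\]
For a solution of \eqref{AREP} this matrix has rank $m$. Choose $\zeta$ with $\Phi(\zeta)>0$. Then $\hat M(P)$ has rank $m$ and a positive definite diagonal block of size $m$, so it is positive semidefinite.

Conversely, let the displayed matrix be positive semidefinite of rank $m$. If $(DD\tp+CPC\tp)u=0$, then $\Gamma PC\tp u=0$, so $DD\tp u=0$ and $u=0$. The lower right block is thus nonsingular, and its Schur complement vanishes. This is \eqref{AREP}.

The claim also applies to \eqref{AQ}, for which $D_Q$ is nonsingular and $\Gamma$ is unchanged. The bijection now follows from Theorem \ref{main}.

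Finally, write $P=VP_1V\tp$ with $V\tp V=I$ and $P_1$ nonsingular. Then $PP\pinv=VV\tp$, and both \eqref{old} and \eqref{new} give $P_Q=V(P_1\inv+V\tp QV)\inv V\tp$.
\epf

The spectral factor with prescribed state space and causality structure can be written down at once. By Lemma \ref{cong}, up to a constant unitary factor on the right,
\[
W_{P,Q}(z)=d_P+c_Q\Big(\frac{z+\zeta}{z-\zeta}I-a_Q\Big)\inv(I+PQ)\inv b_P .
\]
Hence the single factorization \eqref{bP} serves for every pole structure.

\begin{rem}{\em
Take $W=1+\beta z\inv$ with $0<|\beta|<1$, realized by $(A,B,C,D)=(0,1,\beta,1)$. Then $\cP(\cG)=[1-\beta^{-2},0]$ and $\cQ(\cG)=\{0,-1\}$. The value $Q=-1$, which \eqref{AREQ} misses, gives the factor $z+\beta$. Combined with $P=1-\beta^{-2}$, it gives $P_Q=\beta^2-1$ and the factor $1+\beta z$.

Minimality of the reference factor cannot be dropped. For the factor $z\inv$ of the constant density $1$, realized by $(0,1,1,0)$, we have $M(1)\ge0$ and $\rank N(-1)=1$, yet $1+PQ=0$.}
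\end{rem}

\section{Bounding the interaction of pole and zero flipping}\label{sec:bounds}

Since $P=TP_Q$, the matrix $T$ measures how much pole flipping distorts the zero-flipping parameter. We now estimate it, assuming that $\Phi$ has no poles on the unit circle. This is the case exactly when $\Phi$ is the density of a stationary process of finite variance.

We use the following standard facts of stochastic realization theory \cite{FCG,DP,LP}. There are $n$ nonzero canonical correlations between the past and the future of the process. We list them in \emph{increasing} order, $0<\sigma_1\le\dots\le\sigma_n\le1$, and put $\Sigma:=\diag(\sigma_i)$. The balanced innovation model $\cG_-$ is a minimal model of the form \eqref{model}, in which $A$ has its eigenvalues in the open unit disk and $\Sigma=A\Sigma A\tp+BB\tp$. For this model, $M(\Sigma-X)\ge0$ is the positive real inequality in the unknown $X$. Its least solution is $\Sigma$ and its greatest is $\Sigma\inv$.

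Put
\[
\rho_i:=\frac{1-\sigma_i}{1+\sigma_i},\qquad R:=\diag(\rho_i),
\]
so that $1>\rho_1\ge\dots\ge\rho_n\ge0$.

\begin{lem}\label{coord}{\em
For every minimal model $\cG$ there are linear coordinates $(f,g)$ on $\Rbb^{2n}$ in which, for all $P\in\cP(\cG)$ and $Q\in\cQ(\cG)$,
\[
\cN_P=\{f=K_Pg\},\qquad\cM_Q=\{g=L_Qf\},
\]
where $K_P$ is symmetric, $-R\le K_P\le R$, and $L_Q$ is orthogonal.}
\end{lem}

\pf
By Theorem \ref{main} and \eqref{paths}, the $\cN_P$ and the $\cM_Q$ are exactly the kernels of the first and second block rows of the transitions starting at $\cG$. Transitions compose, so the transition from $\cG$ to $\cG_-$ carries these two families onto those of $\cG_-$. We may thus assume $\cG=\cG_-$. Put
\[
\tilde x:=x-\Sigma\lambda,\qquad f:=\lambda+\tilde x,\qquad g:=\lambda-\tilde x .
\]

On $\cN_P$ we have $\tilde x=-X\lambda$, where $X:=\Sigma-P$ lies between $\Sigma$ and $\Sigma\inv$. Hence $K_P=2(I+X)\inv-I$, which lies between $-R$ and $R$.

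The form $\mu_\Sigma$ vanishes when $u=0$, so $a\Sigma+\Sigma a\hc+bb\hc=0$. In the symplectic coordinates $(\tilde x,\lambda)$ the matrix $\bA$ therefore becomes $\diag(a,-a\hc)$. The eigenvalues of $a=(A+\zeta I)(A-\zeta I)\inv$ have negative real part, so the two blocks have disjoint spectra. The invariant subspace $\cM_Q$ thus contains $(\tilde x,0)$ and $(0,\lambda)$ whenever it contains $(\tilde x,\lambda)$. Since it is Lagrangian, $\lambda\tp\tilde x=0$ on it, that is, $|f|=|g|$. An $n$-dimensional subspace with this property is the graph of an orthogonal matrix.
\epf

Let $\tau_1,\dots,\tau_n$ be the eigenvalues of $I+PQ$. By Lemma \ref{inv}, their principal square roots have positive real part. So the numbers
\[
\omega_i:=\frac{\sqrt{\tau_i}-1}{\sqrt{\tau_i}+1}
\]
lie in the open unit disk. We order them so that $|\omega_1|\ge\dots\ge|\omega_n|$.

\begin{thm}\label{bounds}{\em
Let $\Phi$ have no poles on the unit circle, and let $\cG$ be any minimal model of $\Phi$.
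\begin{enumerate}
\item For all $P\in\cP(\cG)$ and $Q\in\cQ(\cG)$,
\begin{equation}\label{major}
\prod_{i=1}^k|\omega_i|\le\prod_{i=1}^k\frac{1-\sigma_i}{1+\sigma_i},\qquad k=1,\dots,n .
\end{equation}
\item In a suitable basis of the state space of $\cG$, independent of $P$ and $Q$, the spectral norms of $I+PQ$ and of its inverse are at most $\sigma_1^{-2}$.
\end{enumerate}
For every such $\Phi$ there are $\cG$, $P$ and $Q$ with $I+PQ=\Sigma^{-2}$. All the inequalities \eqref{major} are then equalities, and the constant $\sigma_1^{-2}$ cannot be lowered.}
\end{thm}

\pf
1) We shall use only Lemma \ref{coord}, whose conclusion persists when $R$ is replaced by $R+\varepsilon I$. Letting $\varepsilon\downarrow0$ at the end, we may therefore assume $0<R<I$. We may also assume $\omega_k\ne0$.

By Schur's theorem, $(I+QP)V=VZ$ for a complex $n\times k$ matrix $V$ of rank $k$ and a matrix $Z$ with eigenvalues $\tau_1,\dots,\tau_k$. The matrix $\Omega:=(Z^{1/2}-I)(Z^{1/2}+I)\inv$ has eigenvalues $\omega_1,\dots,\omega_k$ and satisfies $(Z-I)(I-\Omega)^2=4\Omega$. Hence
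\begin{equation}\label{eig}
QPV(I-\Omega)^2=4V\Omega .
\end{equation}
Define the $2n\times k$ matrices
\[
E:=\bmat PV(I-\Omega)\\2V\emat,\qquad E':=\bmat-PV(I-\Omega)\\2V\Omega\emat .
\]
The columns of $E+E'$, $E-E'$ and $E\Omega-E'$ lie in $\cN_0$, $\cN_P$ and $\cM_0$, respectively. By \eqref{eig}, those of $E\Omega+E'$ lie in $\cM_Q$.

For a $2n\times k$ matrix $F$ with blocks $f,g$ in the coordinates of Lemma \ref{coord}, put
\[
h[F]:=g\hc g-f\hc f,\qquad h_R[F]:=g\hc Rg-f\hc R\inv f .
\]
The form $h-h_R$ is positive definite. The form $h$ vanishes on $\cM_0$ and $\cM_Q$. The form $h_R$ is nonnegative on $\cN_0$ and $\cN_P$, because $-R\le K\le R$ implies $KR\inv K\le R$. The parallelogram law therefore gives
\[
h_R[E]+h_R[E']\ge0,\qquad\Omega\hc h[E]\Omega+h[E']=0 .
\]
Set $G_1:=h[E]$, $G_2:=h_R[E]$, $G_3:=-h_R[E']$ and $G_4:=-h[E']$. Since $E$ has rank $k$, we obtain
\begin{equation}\label{chain}
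G_1>G_2\ge G_3\ge G_4=\Omega\hc G_1\Omega .
\end{equation}
Thus $G_1-\Omega\hc G_1\Omega>0$, and $G_1>0$ because $\Omega$ has spectral radius less than one. As $\Omega$ is nonsingular, all four matrices are positive definite.

For $j\le k$, the Hermitian matrices $G_2-\rho_jG_1$ and $G_4-\rho_jG_3$ are obtained by evaluating on $E$ and on $E'$, respectively, the forms with matrices
\[
\bmat\rho_jI-R\inv&0\\0&R-\rho_jI\emat,\quad
\bmat I-\rho_jR\inv&0\\0&\rho_jR-I\emat .
\]
Each of these diagonal matrices has at most $j-1$ positive entries. So $G_2-\rho_jG_1$ and $G_4-\rho_jG_3$ have at most $j-1$ positive eigenvalues. It follows that the $j$th largest eigenvalues of $G_1\inv G_2$ and of $G_3\inv G_4$ are at most $\rho_j$. By \eqref{chain},
\[
|\det\Omega|^2=\frac{\det G_4}{\det G_1}
\le\frac{\det G_4}{\det G_3}\,\frac{\det G_2}{\det G_1}
\le\prod_{j=1}^k\rho_j^2 ,
\]
which is \eqref{major}.

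2) Let $\Theta$ be the matrix taking $(x,\lambda)$ to $(f,g)$. By Lemma \ref{coord}, there are nonsingular $E_P$ and $F_Q$ with
\[
\Theta\bmat P\\I\emat=\bmat K_P\\I\emat E_P,\quad
\bmat Q&I\emat\Theta\inv=F_Q\bmat-L_Q&I\emat .
\]
Hence $I+QP=F_QY_{QP}E_P$, where $Y_{QP}:=I-L_QK_P$. The left-hand side equals $I$ when $P=0$ or $Q=0$. This gives $F_Q=E_0\inv Y_{Q0}\inv$ and $E_P=Y_{0P}\inv Y_{00}E_0$, so that
\begin{equation}\label{cross}
E_0(I+QP)E_0\inv=Y_{Q0}\inv\,Y_{QP}\,Y_{0P}\inv\,Y_{00}.
\end{equation}
Each $Y$ satisfies $\|Y\|\le1+\rho_1$ and $\|Y\inv\|\le(1-\rho_1)\inv$. So the matrix \eqref{cross} and its inverse have norm at most $(1+\rho_1)^2/(1-\rho_1)^2=\sigma_1^{-2}$. The change of basis $x\mapsto E_0\mtp x$ turns $I+PQ$ into the transpose of \eqref{cross}.

For the last assertion take $\cG=\cG_-$, $P=\Sigma-\Sigma\inv$ and $Q=-\Sigma\inv$. Then $P\in\cP(\cG_-)$, and \eqref{ric} follows from $a\Sigma+\Sigma a\hc+bb\hc=0$. We get $I+PQ=\Sigma^{-2}$ and $\omega_i=\rho_i$.
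\epf

Two consequences are worth noting. By a lemma of Weyl \cite{Weyl}, \eqref{major} implies $\sum_{i\le k}|\omega_i|^j\le\sum_{i\le k}\rho_i^j$ for every $j>0$. Since $\log\tau_i=4\sum_{j\text{ odd}}\omega_i^j/j$, we get
\[
\sum_{i=1}^k|\log\tau_i|\le-2\sum_{i=1}^k\log\sigma_i .
\]
In particular, $\det\Sigma^2\le\det(I+PQ)\le\det\Sigma^{-2}$. Also, if $P\ge0$, then $P_Q=P^{1/2}(I+P^{1/2}QP^{1/2})\inv P^{1/2}$. The symmetric matrix in parentheses has eigenvalues $\tau_i$, so
\[
\sigma_1^2P\le P_Q\le\sigma_1^{-2}P .
\]

Finally, the case $k=1$ of \eqref{major} confines the spectrum of $I+PQ$ to the region
\[
\mathcal D:=\Big\{\Big(\frac{1+\omega}{1-\omega}\Big)^2:\ |\omega|\le\rho_1\Big\}.
\]
No smaller set depending only on $\sigma_1$ has this property.

\begin{prop}{\em
Let $0<\sigma<1$ and $\Phi(z)=(z+z\inv+\sigma+\sigma\inv)I_2$, for which $\sigma_1=\sigma_2=\sigma$. Every point of $\mathcal D$ is an eigenvalue of $I+PQ$ for some minimal model $\cG$ of $\Phi$ and some $P\in\cP(\cG)$, $Q\in\cQ(\cG)$.}
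\end{prop}

\pf
The model $\cG_-$ is $(0,\sigma^{1/2}I,I,\sigma^{-1/2}I)$, and
\[
M(\sigma I-X)=\bmat X&I\\I&(\sigma+\sigma\inv)I-X\emat
\]
is positive semidefinite exactly when $\sigma I\le X\le\sigma\inv I$. So every symmetric $K$ with $\|K\|\le\rho_1$ occurs in Lemma \ref{coord}. Since $a=-I$, each subspace $\{\tilde x\in\mathcal Y,\ \lambda\in\mathcal Y^\perp\}$ with $\mathcal Y\subseteq\Rbb^2$ is invariant and Lagrangian. So every symmetric orthogonal $L$ occurs as well.

Take reflections $L,L'$ such that $LL'$ is the rotation by an angle $\theta$. By Theorem \ref{main}, we can choose $\cG$ with $(K_0,L_0)=(\rho_1L',-L)$, and then $P$ and $Q$ with $(K_P,L_Q)=(-\rho_1L',L)$. The matrix \eqref{cross} becomes
\[
(I+\rho_1LL')^2(I-\rho_1LL')^{-2}.
\]
As $\theta$ varies, its eigenvalues cover the boundary of $\mathcal D$. Every other point of $\mathcal D$ lies on a segment joining $1$ to a boundary point, and is obtained by replacing $P$ with $tP$ for some $t\in[0,1]$.
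\epf

\section*{Conclusion}
For any real rational spectral density and any minimal reference factor, one linear matrix inequality and one rank condition, solved independently, yield all minimal spectral factors. The two solutions interact only through the invertible matrix $I+PQ$. When the density has no poles on the unit circle, the canonical correlations of the process give sharp bounds on this interaction.

\begin{thebibliography}{99}

\bibitem{LP} A. Lindquist and G. Picci, \emph{Linear Stochastic Systems: A Geometric Approach to Modeling, Estimation and Identification}. Springer, 2015.

\bibitem{FP} A. Ferrante and G. Picci, ``On the state space and dynamics selection in linear stochastic models: a spectral factorization approach,'' \emph{IEEE Trans. Automat. Control}, vol. 64, 2019; arXiv:1802.00253.

\bibitem{PP} G. Picci and S. Pinzoni, ``Acausal models and balanced realizations of stationary processes,'' \emph{Linear Algebra Appl.}, vol. 205--206, pp. 997--1043, 1994.

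\bibitem{FMP} A. Ferrante, G. Michaletzky, and M. Pavon, ``Parametrization of all minimal square spectral factors,'' \emph{Systems Control Lett.}, vol. 21, pp. 249--254, 1993.

\bibitem{F94} A. Ferrante, ``A parametrization of minimal stochastic realizations,'' \emph{IEEE Trans. Automat. Control}, vol. 39, pp. 2122--2126, 1994.

\bibitem{Ran} A. C. M. Ran, ``Minimal factorization of selfadjoint rational matrix functions,'' \emph{Integral Equations Operator Theory}, vol. 5, pp. 850--869, 1982.

\bibitem{PR1} M. A. Petersen and A. C. M. Ran, ``Symmetric nonsquare factorization of selfadjoint rational matrix functions and algebraic Riccati inequalities,'' in \emph{Proc. MTNS}, Notre Dame, 2002.

\bibitem{PR2} M. A. Petersen and A. C. M. Ran, ``Nonsquare spectral factors via factorizations of a unitary function,'' \emph{Linear Algebra Appl.}, vol. 351--352, pp. 567--583, 2002.

\bibitem{BF} G. Baggio and A. Ferrante, ``Parametrization of minimal spectral factors of discrete-time rational spectral densities,'' \emph{IEEE Trans. Automat. Control}, vol. 64, 2019; arXiv:1609.02711.

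\bibitem{AF} D. Alpago and A. Ferrante, ``Families of solutions of algebraic Riccati equations,'' arXiv:1801.09557, 2018.

\bibitem{FP17} A. Ferrante and G. Picci, ``Representation and factorization of discrete-time rational all-pass functions,'' \emph{IEEE Trans. Automat. Control}, vol. 62, 2017; arXiv:1509.05868.

\bibitem{Hum} J. Humpherys, ``The De Cock--De Moor conjecture: proof, normal form, and indefinite angles,'' arXiv:2608.29479, 2026.

\bibitem{DP} U. B. Desai and D. Pal, ``A transformation approach to stochastic model reduction,'' \emph{IEEE Trans. Automat. Control}, vol. 29, pp. 1097--1100, 1984.

\bibitem{Siegel} C. L. Siegel, ``Symplectic geometry,'' \emph{Amer. J. Math.}, vol. 65, pp. 1--86, 1943.

\bibitem{BF16} G. Baggio and A. Ferrante, ``On the factorization of rational discrete-time spectral densities,'' \emph{IEEE Trans. Automat. Control}, vol. 61, pp. 969--981, 2016.

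\bibitem{FCG} P. Faurre, M. Clerget, and F. Germain, \emph{Op\'erateurs Rationnels Positifs}. Dunod, 1979.

\bibitem{Weyl} H. Weyl, ``Inequalities between the two kinds of eigenvalues of a linear transformation,'' \emph{Proc. Nat. Acad. Sci. USA}, vol. 35, pp. 408--411, 1949.

\end{thebibliography}

\end{document}
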